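\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Function Norms and Graph Coloring in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A norm of the function computed by a neural network is a natural regularizer, but Rannen Triki, Berman and Blaschko showed that every such norm is NP-hard to compute for ReLU networks of depth at least~4. We give a proof of their theorem in a few lines. The input of the network is read as a placement of the vertices of a graph on the real line, and the output is nonzero only if all vertices lie in an interval of length 12 and adjacent vertices are more than 4 apart. Cutting the interval into thirds then gives a 3-coloring. The argument needs no logic gates, no mechanism forcing the input to be nearly discrete, and no error estimate. It works at depth~3 with small integer parameters, and the function has compact support, so no truncation is needed to make its $L_2$ norm finite.
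\end{abstract}

\section{Introduction}

Linear models and kernel methods are regularized by penalizing a norm of the learned function, and this norm is easily obtained from the parameters. \citet[Proposition~1]{rannen} proved that deep networks offer no such possibility unless $P=NP$: for rectified linear unit (ReLU) networks of depth at least~4, every function norm is NP-hard to compute from the weights. This theorem is their reason for regularizing with sampled estimates of a norm.

Since a norm vanishes only at zero, it suffices to build networks for which it is hard to tell whether the output is identically zero. \citet{rannen} do so by simulating a 3-SAT formula with successive literal, OR and AND blocks, each made of narrow hat functions. A four-case computation bounds the range of the OR block, and a further truncation makes the $L_2$ norm finite. \citet[Lemma~2.5]{feischl} give a cleaner simulation with monotone ramps, which avoids the case computation. It retains the three levels of gates and is designed for the unit cube. On the whole space, the function of a satisfiable formula equals 1 on a set of infinite measure, so it would still have to be truncated.

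Related reductions come from network verification. \citet[Theorem~3]{salzer} encode the clauses in a single hidden layer, alongside units that force the input to be Boolean. \citet[Lemma~5.2]{stargalla} obtain hard networks of depth~3 by combining clause units with an auxiliary function that confines the input to small neighborhoods of the Boolean points. \citet{froese} show that it is NP-hard to decide whether a network of depth~2 takes a positive value, and one more ReLU turns this into a zero test at depth~3. They first prove hardness of a signed cut problem and then decompose a real input into cut vectors. Their functions are positively homogeneous, and hence have infinite Lebesgue $L_2$ norm unless they vanish.

Hardness at depth~3 is therefore known, and the contribution of this work is a simpler proof. We start from a problem that can be stated directly in real variables: a graph is 3-colorable exactly when its vertices can be placed in a suitable bounded interval with adjacent vertices far apart. This view of coloring is folklore; see \citet{kaminski} for its analogue in the plane. We turn these constraints into a network by applying a ReLU to one minus their total violation, a standard way of building bump functions that is used for polytopes by, e.g., \citet{lee}. Our edge penalty is the usual three-unit hat function, which also appears in \citet{rannen}. We are not aware of an earlier use of this combination. Section~\ref{sec:norms} fixes the definitions, and Section~\ref{sec:hardness} contains the entire proof.

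\section{Function norms of ReLU networks}\label{sec:norms}

Let $\sigma(t)=\max(0,t)$, applied to vectors coordinatewise. A ReLU network of depth $L$ computes a continuous function
\begin{equation}
f=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1:\mathbb{R}^d\to\mathbb{R},
\end{equation}
where the $A_i$ are affine maps with rational weights and biases. It thus has $L-1$ hidden layers, as in \citet{rannen}. The dimension $d$ and the widths are part of the instance.

\begin{definition}[Function norm]
A function norm assigns, for each $d$, a value $\|f\|\in[0,\infty]$ to every network function $f$ on $\mathbb{R}^d$. It is absolutely homogeneous and subadditive, and satisfies
\begin{equation}\label{eq:definite}
\|f\|=0 \iff f=\mathbf{0}.
\end{equation}
\end{definition}

Only~\eqref{eq:definite} will be used. Examples are the $L_q$ norms, $1\le q\le\infty$, for Lebesgue measure or for a probability measure of full support. We allow the value $\infty$ because a network function need not be integrable, but all these $L_q$ norms will be finite on our instances. An algorithm that computes a norm must in particular reveal whether its value is zero. Bounded input domains and outputs of finite precision are treated in the Supplementary Material.

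\section{NP-hardness of norm computation by graph coloring}\label{sec:hardness}

\begin{proposition}\label{prop:main}
For every function norm and every fixed depth $L\ge3$, computing $\|f\|$ from the parameters of a ReLU network of depth $L$ is NP-hard. This holds even if all parameters are integers in $[-5,5]$ and $f$ has compact support.
\end{proposition}

The reduction is from 3-colorability, which asks whether the vertices of a graph can be given three colors so that adjacent vertices have different colors. This problem is NP-complete \citep{garey}, and that is the only external result we use.

\begin{lemma}\label{lem:main}
For a graph $G=(V,E)$ with $V=\{1,\dots,d\}$, define $f_G:\mathbb{R}^d\to[0,1]$ by
\begin{equation}\label{eq:fG}
f_G(x)=\sigma\Bigl(1-\sum_{v\in V}\sigma\bigl(|x_v|-5\bigr)-\sum_{uv\in E}\sigma\bigl(5-|x_u-x_v|\bigr)\Bigr).
\end{equation}
Then $f_G\neq\mathbf{0}$ if and only if $G$ is 3-colorable. Moreover, $f_G$ vanishes outside $(-6,6)^d$.
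\end{lemma}

\begin{proof}
If $G$ is 3-colorable, use $-5$, $0$ and $5$ as colors and let $x_v$ be the color of $v$. Both sums vanish, so $f_G(x)=1$.

Conversely, suppose $f_G(x)\ne0$. The summands are nonnegative, so each is less than~1. That is,
\[
|x_v|<6\quad\text{for all }v\in V,
\qquad
|x_u-x_v|>4\quad\text{for all }uv\in E.
\]
Thus $x\in(-6,6)^d$. Color $v$ according to which of $(-6,-2]$, $(-2,2]$, $(2,6)$ contains $x_v$. These intervals have length~4, so adjacent vertices receive different colors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Substituting
\[
\sigma(|t|-5)=\sigma(t-5)+\sigma(-t-5),
\qquad
\sigma(5-|t|)=\sigma(t+5)-2\sigma(t)+\sigma(t-5)
\]
into~\eqref{eq:fG} writes $f_G$ as a network of depth~3, with hidden layers of widths $2|V|+3|E|$ and~$1$. Its parameters are integers in $[-5,5]$, and the nonzero ones can be listed in linear time. Since $\sigma(f_G)=f_G$, appending layers of one unit gives every larger depth. By Lemma~\ref{lem:main} and~\eqref{eq:definite}, $f_G$ has compact support, and $\|f_G\|>0$ if and only if $G$ is 3-colorable.
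\end{proof}

An approximation within a multiplicative factor also distinguishes zero from a positive value, so the same networks give the following.

\begin{corollary}
For every function norm and every fixed depth $L\ge 3$, approximating $\|f\|$ within any finite multiplicative factor is NP-hard.
\end{corollary}

\section{Discussion and Conclusions}

Proposition~\ref{prop:main} contains the theorem of \citet{rannen}, which is the case $L\ge4$. It also keeps the additional features of their construction: linear size, bounded parameters and a finite $L_2$ norm.

The proof is short for two reasons. First, the input never has to be close to one of the intended points of $\{-5,0,5\}^d$. Any placement with nonzero output yields a coloring, and each constraint is checked on its own, so no errors accumulate. The constant 5 is simply the least $c$ for which three intervals of length $c-1$ cover one of length $2(c+1)$. Second, the vertex penalties that limit the number of colors also bound the support, so integrability requires no separate step.

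No argument based on testing for the zero function can reach a smaller depth unless $P=NP$. At depth~2 one can decide in polynomial time whether $f$ is affine \citep[Theorem~4.1]{stargalla}, and $d+1$ evaluations then decide whether it is zero.

\appendix
\section*{Supplementary Material}

\emph{Sections~\ref{app:domain} and~\ref{app:precision} show that the reduction also covers two other formulations of the problem. Neither is needed for Proposition~\ref{prop:main}.}

\section{Bounded input domains}\label{app:domain}

Suppose that norms are taken over an input domain $\mathcal{X}\supseteq[0,1]^d$. Let $g(x)=f_G(12x-6\cdot\mathbf{1})$, where $\mathbf{1}$ is the vector of ones. The affine substitution is absorbed in the first layer, so the depth and widths do not change. By Lemma~\ref{lem:main}, $g$ vanishes outside $(0,1)^d$, and its restriction to $\mathcal{X}$ is nonzero exactly when $G$ is 3-colorable. Every function norm over $\mathcal{X}$ is therefore NP-hard to compute. The same holds with any given rational box of positive volume in place of the unit cube.

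\section{Finite precision for \texorpdfstring{$L_q$}{Lq} norms}\label{app:precision}

Let $K=|V|+2|E|$. With respect to the maximum norm on $\mathbb{R}^d$, each vertex term of~\eqref{eq:fG} is 1-Lipschitz and each edge term is 2-Lipschitz, so $f_G$ is $K$-Lipschitz. If $G$ is 3-colorable, then $f_G$ attains the value~1, and is at least $1/2$ on a cube of side $1/K$ centered at that point. For Lebesgue measure and $1\le q\le\infty$, this gives
\begin{equation}
\|f_G\|_q\ge\tfrac12K^{-d/q}\ge\tfrac12K^{-d}.
\end{equation}
Otherwise $\|f_G\|_q=0$. It is thus already NP-hard to compute $\|f_G\|_q$ with additive error less than $\tfrac14K^{-d}$, which asks for only $\mathcal{O}(d\log K)$ bits of precision.

\end{document}
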